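\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[bookmarks=true]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pdt}[2]{\langle #1,#2\rangle}
\newcommand{\G}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\II}{\mathbb I}
\newcommand{\WW}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Variational inference without an approximation condition]
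{Variational inference without an approximation condition: Besov priors in non-linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence rates of variational posteriors are usually derived from a bound on their Kullback--Leibler divergence to the true posterior. Under a non-Gaussian Besov prior, this divergence is proportional to the number of unknowns for the Gaussian families used in practice, and it is infinite in the continuum. We show that no such bound is needed. It suffices that the variational set be invariant under translations and dilations of the wavelet coefficients and satisfy a moment condition. For non-linear inverse problems with $B^\alpha_{pp}$ priors, $p\ge1$, every such set attains the posterior rate $N^{-(\alpha+\kappa)/(2\alpha+2\kappa+d)}$, uniformly over all sufficiently fine discretizations. This includes black-box variational inference with only two fixed Monte Carlo draws. Under additional smoothness, the variational mean is semiparametrically efficient and the profiled evidence lower bound satisfies Wilks' theorem, which gives asymptotically exact confidence intervals. Gaussian variational posteriors have continuum limit points, and for $p\neq2$ these are singular with respect to the true posterior. With unrestricted covariance they nevertheless satisfy a Bernstein--von Mises theorem. We obtain rates for the Darcy flow problem and a subdiffusion equation, and a Bernstein--von Mises theorem in function space for the Schr\"odinger equation.
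\end{abstract}

\maketitle

\section{Introduction}

Many problems in geophysics and imaging ask for a coefficient of a partial differential equation (PDE), given noisy values of its solution. The Bayesian approach supplies both a reconstruction and a measure of its uncertainty \cite{Nickl23}. For spatially inhomogeneous coefficients, a standard model is the Besov prior of Lassas, Saksman and Siltanen \cite{LSS}, a wavelet series with $p$-exponential coefficients. It was designed so that inference remains stable when the discretization is refined.

Each evaluation of the likelihood requires the solution of a PDE, so sampling the posterior $\Pi(\cdot|D_N)$ is expensive. Variational inference replaces it by the element $\hat Q$ of a tractable set $\cQ$ that is closest in Kullback--Leibler (KL) divergence. The general theory of Zhang and Gao \cite{ZG} bounds the squared error under $\hat Q$ by
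\begin{equation}\label{ZG}
\eps_N^2+\gamma_N^2,\qquad
\gamma_N^2=\frac1N\inf_{Q\in\cQ}P^{(N)}_{\theta_0}D(Q\Vert\Pi(\cdot|D_N)),
\end{equation}
where $\eps_N$ is the rate obtained for the true posterior. Zu, Jia and Wang \cite{ZJW} developed this theory for Besov priors in non-linear inverse problems. They proved $\gamma_N^2\lesssim\eps_N^2\log N$ for the set $\cQ_E$ of product measures whose factors have the same $p$-exponential shape as the prior.

This matching of shapes is essential for \eqref{ZG}. If the factors have another fixed shape, every wavelet in the model adds a positive constant to the divergence. General-purpose software, however, uses Gaussian families \cite{ADVI}, sometimes with the expectations replaced by averages over a few fixed draws \cite{GIB}. For such methods \eqref{ZG} diverges as the discretization is refined. Moreover, even for $\cQ_E$ the bound says nothing about uncertainty quantification, which is the main reason for taking a Bayesian approach.

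In this paper we remove the term $\gamma_N^2$ from the theory. The KL divergence splits exactly into two parts. One contains the data. The other measures the mismatch of shapes, and is unchanged when the wavelet coefficients are translated and dilated. If $\cQ$ is invariant under these maps, we can compare $\hat Q$ with its own images, and the second part cancels however large it is. This leads to three results.
\begin{enumerate}
\item Every invariant set satisfying a moment condition attains the rate $\eps_N$, for all $p\ge1$ and uniformly over all sufficiently fine discretizations (Theorem \ref{thm:rate}). The shape may be non-Gaussian, dependent, discrete, or chosen from the data. In particular, an objective that costs two PDE solves per evaluation is enough.
\item Gaussian variational inference has a continuum limit. For $p\ne2$ its solutions are singular with respect to the true posterior (Theorem \ref{thm:gauss}), yet they obey the same rate.
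\item For regular linear functionals, every such set gives an efficient variational mean, and differences of optimized evidence lower bounds give asymptotically exact confidence intervals. For Gaussians with unrestricted covariance, the variational credible sets are themselves asymptotically exact (Theorems \ref{thm:bvm} and \ref{thm:schr}).
\end{enumerate}
Thus a variational posterior at total variation distance one from the true posterior can have both the minimax prediction rate and efficient frequentist coverage.

\subsection*{Related work}
Contraction of the true posterior under $p$-exponential priors was studied by Agapiou, Dashti and Helin \cite{ADH} and, in non-linear inverse problems, by Agapiou and Wang \cite{AW}. Bernstein--von Mises theorems for non-linear inverse problems are due to Nickl \cite{Nickl20} and to Monard, Nickl and Paternain \cite{MNP}. Our conditions on the forward map are of the type introduced in \cite{NvdGW}, which also underlies the recent adaptive theory of Giordano and Szab\'o \cite{GS}.

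General rates for variational posteriors were obtained in \cite{ZG,AR,YPB}. They were extended to linear inverse problems in \cite{RS} and to non-linear ones in \cite{ZJM,ZJW}. All of these results control a KL approximation error. That this error can be infinite was observed in \cite{HMG,Burt}, and \cite{HMG} proposes subtracting a divergent constant from the objective. Gaussian approximation in function space, with a Gaussian reference measure, is treated in \cite{PSSW}. For finite-dimensional models, \cite{WB} proves a variational Bernstein--von Mises theorem and \cite{KR} bounds the error of Gaussian variational inference. We know of no efficiency or coverage theorem for variational posteriors in non-linear inverse problems. The recovery results of \cite{MS,MPW} rely on symmetries of the target distribution, whereas we use only symmetries of the variational set.

The closest work is \cite{ZJW}. We take from it the model, the prior, the first two examples, and the idea of a comparison measure that is narrow at coarse levels and prior-like at fine levels. In place of tests we use a chaining bound of the kind familiar from penalized least squares \cite{vdG}. Our efficiency proof shifts the parameter in the least favorable direction, as in \cite{MvdV,CR}. Rosa \cite{Rosa} gives a related approach to true posteriors through Stein's method. Our profile intervals are a constrained counterpart of the linear response method of \cite{GBJ,GIB}.

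\subsection*{Organization}
Section \ref{sec:setting} introduces the model, the priors and the variational schemes. Section \ref{sec:main} states the general theorems, and Section \ref{sec:appl} applies them to three inverse problems. Section \ref{sec:concl} concludes. The proofs are in Section \ref{sec:proofs}, with auxiliary results in Section \ref{sec:aux}.

\subsection*{Basic notations}
We write $H^s$, $C^s$ and $B^s_{pp}$ for the Sobolev, H\"older and Besov spaces, and $\pdt\cdot\cdot$ for the $L^2$ inner product. The norm and inner product of $L^2_\lambda$ are $\norm\cdot_\lambda$ and $\pdt\cdot\cdot_\lambda$. For a probability measure $Q$, we put $Qf=\int f\,dQ$, and $T_\#Q$ is the image of $Q$ under a map $T$. The KL divergence is $D(\cdot\Vert\cdot)$. The constants in $\lesssim$ and $\simeq$ never depend on the sample size $N$ or the truncation level $L$. Throughout, $1\le p<\infty$, $N$ is sufficiently large, and
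\[
\delta=d\,(1/p-1/2)_+.
\]

\section{Statistical setting}\label{sec:setting}

\subsection{Forward map and observations}
Let $\mathcal Z\subset\R^d$ be a bounded smooth domain, and let $K\subset\mathcal Z$ be compact with non-empty interior. Take an orthonormal Daubechies basis of $L^2(\R^d)$ whose regularity exceeds all smoothness indices used below \cite[Chapter 4]{GN}. Let $(\psi_k)_{k\in\Lambda_\infty}$ be the basis functions whose supports meet $K$, and let $\abs k\ge0$ be the level of $\psi_k$. We choose the coarsest level so large that all these supports lie in one compact subset of $\mathcal Z$. No cut-off function is then needed.

Put $\Lambda_L=\{k:\abs k\le L\}$, so that $\abs{\Lambda_L}\simeq2^{Ld}$. Let $\Theta$ be the closed span of the $\psi_k$ in $L^2$. It contains every $L^2$ function supported in $K$. We identify $\theta\in\Theta$ with its coefficients $\theta_k$, and write $P_L$ for the projection onto the indices in $\Lambda_L$. On $\Theta$ we use the equivalent norms
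\[
\norm\theta_{B^s_{pp}}^p=\sum_k2^{p\abs k(s+d/2-d/p)}\abs{\theta_k}^p,\qquad
\norm\theta_{H^s}^2=\sum_k2^{2s\abs k}\theta_k^2 .
\]
For $\kappa\ge0$, the $H^{-\kappa}$ norm is equivalent on $\Theta$ to that of $(H^\kappa(\mathcal Z))^*$.

The forward map $\G$ sends a parameter $\theta$ to a real function on a probability space $(\mathcal X,\lambda)$. The data $D_N=(Y_i,X_i)_{i\le N}$, with law $P^{(N)}_{\theta_0}$, are
\[
Y_i=\G(\theta_0)(X_i)+e_i,\qquad X_i\sim\lambda,\quad e_i\sim N(0,1),
\]
where all the $X_i$ and $e_i$ are independent. The truth $\theta_0\in B^\alpha_{pp}$ is supported in $K$. With $g_\theta=\G(\theta)-\G(\theta_0)$, the log-likelihood is, up to a term not depending on $\theta$,
\[
\ell_N(\theta)=\sum_{i=1}^N\Big(e_ig_\theta(X_i)-\tfrac12g_\theta(X_i)^2\Big).
\]

\subsection{Besov priors}
Let $\kappa$ be the smoothing degree in Condition \ref{con:lip} below. Put
\[
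\eps_N=N^{-\frac{\alpha+\kappa}{2\alpha+2\kappa+d}},\qquad n=N\eps_N^2,\qquad
\sigma_k=n^{-1/p}\,2^{-\abs k(\alpha+d/2-d/p)} .
\]
Fix an integer $J$ with $2^{Jd}\simeq n$. Then $\eps_N\simeq2^{-J(\alpha+\kappa)}$.

\begin{definition}[Rescaled Besov priors]
Let $\xi_k$ be independent with density proportional to $e^{-\abs x^p/p}$. For $L\le\infty$, the prior $\Pi_L$ is the law of $\sum_{k\in\Lambda_L}\sigma_k\xi_k\psi_k$. The posterior is given by $d\Pi_L(\theta|D_N)\propto e^{\ell_N(\theta)}d\Pi_L(\theta)$.
\end{definition}

We allow any truncation level in the range
\[
L_0\le L\le\infty,\qquad L_0=\Big\lceil J\,\frac{\alpha+\kappa}{\alpha+\kappa-\delta}\Big\rceil .
\]
The lower bound ensures that $P_L\theta_0$ approximates $\theta_0$ to order $\eps_N$ in $H^{-\kappa}$. For $p\ge2$ we have $L_0=J$.

\subsection{Invariant variational sets}
A \emph{diagonal map} of $\R^{\Lambda_L}$ has the form $(\theta_k)\mapsto(a_k+b_k\theta_k)$ with $a_k\in\R$ and $b_k>0$. The \emph{orbit} of a measure is the set of its images under diagonal maps. A set of measures is \emph{invariant} if it is a union of orbits.

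Let $Q$ be a law on $\R^{\Lambda_L}$ whose coordinates are non-constant and have finite $p$-th moments. Let $m_k$ minimize $m\mapsto Q\abs{\theta_k-m}^p$, and put
\[
\tau_k=(Q\abs{\theta_k-m_k}^p)^{1/p},\qquad Z_k=(\theta_k-m_k)/\tau_k .
\]
We call $Z=(Z_k)$ the \emph{shape} of $Q$. Define
\begin{equation}\label{KF}
\cK(Q)=\sum_{k\in\Lambda_L}\Big[\frac1p\Big(\frac{Q\abs{\theta_k}^p}{\sigma_k^p}-1\Big)-\log\frac{\tau_k}{\sigma_k}\Big],
\qquad \cF(Q)=\cK(Q)-Q\ell_N .
\end{equation}
Every summand is non-negative, because $\tau_k^p\le Q\abs{\theta_k}^p$. If $\cK(Q)<\infty$, then $Q$ is carried by the domain of $\G$; see \eqref{rhoK} below. Otherwise we set $\cF(Q)=\infty$.

\begin{lemma}\label{lem:split}
Let $\Delta_{\rm KL}(Q)$ be the KL divergence of the law of $Z$ from that of $(\xi_k)_{k\in\Lambda_L}$. Then $\Delta_{\rm KL}$ is constant on orbits, and $D(Q\Vert\Pi_L)=\cK(Q)+\Delta_{\rm KL}(Q)$. Consequently, for bounded $\G$,
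\begin{equation}\label{split}
D(Q\Vert\Pi_L(\cdot|D_N))=\cF(Q)+\Delta_{\rm KL}(Q)+\log\int e^{\ell_N}d\Pi_L .
\end{equation}
\end{lemma}

The functional $\cF$ can be finite when $\Delta_{\rm KL}$ is not. This motivates the following definition, in which $A\ge1$ is a fixed constant.

\begin{definition}[Variational schemes]
A law $Q$ is \emph{regular} if every coordinate $\theta_k$, $k\in\Lambda_L$, is integrable and non-constant, and
\[
\norm{\theta_k-Q\theta_k}_{L^j(Q)}\le Aj\,\norm{\theta_k-Q\theta_k}_{L^1(Q)}\qquad\text{for all }j\ge1 .
\]
A \emph{scheme} is a non-empty invariant set $\cQ$ of regular laws on $\R^{\Lambda_L}$, together with a function $\Delta:\cQ\to[0,\infty)$ that is constant on orbits. Its objective is $\cE=\cF+\Delta$. A law $\hat Q\in\cQ$ is a \emph{solution with tolerance $\omega$} if $\cE(\hat Q)\le\inf_\cQ\cE+\omega$.
\end{definition}

Schemes and solutions may depend on $N$ and on the data. Probabilities are understood as outer probabilities where necessary. The main examples are the following.

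(a) \emph{Log-concave families.} By Borell's lemma \cite{Borell}, log-concave laws with non-constant coordinates are regular, with an absolute constant $A$. Take any invariant set of such laws on which $\Delta_{\rm KL}$ is finite, and let $\Delta=\Delta_{\rm KL}$. By \eqref{split}, the solutions with tolerance zero are the usual variational posteriors. The set $\cQ_E$ of \cite{ZJW} is the orbit of the prior, on which $\Delta_{\rm KL}=0$.

(b) \emph{Gaussian families.} For a Gaussian law $Q$, let $R_{L'}$ be the correlation matrix of $(\theta_k)_{k\in\Lambda_{L'}}$. The quantity $-\frac12\log\det R_{L'}$ is non-decreasing in $L'$. Its supremum over finite $L'\le L$ is
\[
\cC(Q)=D\Big(Q\,\Big\Vert\bigotimes_kQ_k\Big),
\]
where the $Q_k$ are the marginals of $Q$. The \emph{full Gaussian scheme} consists of the Gaussian laws with non-constant coordinates and $\cC<\infty$, with $\Delta=\cC$. The \emph{mean-field Gaussian scheme} consists of those with $\cC=0$. For $L<\infty$,
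\begin{equation}\label{cp}
\Delta_{\rm KL}(Q)=\cC(Q)+c_p\abs{\Lambda_L}.
\end{equation}
Here $c_p$ is the divergence of the centered normal law with $p$-th absolute moment one from the law of $\xi_k$. Thus $c_p>0$ for $p\ne2$. For finite $L$, both schemes give the usual Gaussian variational posteriors.

(c) \emph{Fixed Monte Carlo draws.} Let $L<\infty$ and $M\ge2$. Fix $z^1,\dots,z^M\in\R^{\Lambda_L}$ such that no coordinate is the same in all of them. The deterministic variational objective of \cite{GIB} is
\[
\frac1M\sum_{j=1}^M\Big(\frac np\norm{\theta^j}^p_{B^\alpha_{pp}}-\ell_N(\theta^j)\Big)-\sum_k\log b_k,
\qquad \theta^j_k=a_k+b_kz^j_k .
\]
Up to a constant, it equals $\cF(Q)$ for the empirical measure $Q$ of $\theta^1,\dots,\theta^M$. These measures form a scheme with $\Delta=0$ and $A=M$. Our theorems apply to the fitted empirical measure, already when $M=2$.

(d) \emph{Arbitrary shapes.} The orbit of any regular law is a scheme with $\Delta=0$. The law may be the output of another algorithm. Only its locations and scales then need to be optimized.

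\section{Contraction and Bernstein--von Mises theorems}\label{sec:main}

\subsection{Conditions for the forward map}
Let $\cR=\Theta\cap B^b_{pp}$ for some $b>d/p$.

\begin{condition}[Regularity]\label{con:lip}
There are constants $C,\kappa,\mu\ge0$ such that, for all $M\ge1$ and all $\theta,\theta'\in\cR$ with norms at most $M$,
\begin{align}
\norm{\G(\theta)}_\infty&\le C,\label{bd}\\
\norm{\G(\theta)-\G(\theta')}_\lambda&\le CM^\mu\norm{\theta-\theta'}_{H^{-\kappa}},\label{lip2}\\
\norm{\G(\theta)-\G(\theta')}_\infty&\le CM^\mu\norm{\theta-\theta'}_\infty.\label{lipinf}
\end{align}
Moreover, $\alpha>d/p+\max\{b,\ d,\ (\mu+1)d/p\}$.
\end{condition}

\begin{condition}[Stability]\label{con:stab}
There is $\zeta\in(0,1]$ such that, for every $M$ and some $C_M<\infty$,
\[
\norm{\theta-\theta_0}_{L^2}\le C_M\norm{\G(\theta)-\G(\theta_0)}_\lambda^\zeta
\qquad\text{whenever }\norm\theta_\cR\le M .
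\]
\end{condition}

Compared with \cite{ZJW}, we require a uniform bound in \eqref{bd}, the estimate \eqref{lipinf}, and in general a somewhat larger $\alpha$. On the other hand, the growth of $C_M$ is unrestricted. The next condition is used only for uncertainty quantification.

\begin{condition}[Differentiability]\label{con:diff}
We have $\mathcal X=\mathcal Z$, and there are $d/2<r<s<b-\delta$ with the following properties. The map $\G$ extends to a twice continuously Fr\'echet differentiable map $\Theta\cap H^r\to H^r(\mathcal X)$. The norms of $\G'(\theta)$ and $\G''(\theta)$ are bounded by a polynomial in $\norm\theta_{H^r}$. Finally,
\[
\eta_N:=\eps_N^{\zeta(1-r/s)}=o(N^{-1/4}).
\]
\end{condition}

\subsection{Results for general invariant sets}
Our first theorem contains no approximation term.

\begin{theorem}\label{thm:rate}
Assume Condition \ref{con:lip}. There are a constant $C$ and events $\Omega_N$ with $P^{(N)}_{\theta_0}(\Omega_N^c)\le Ce^{-n}$ on which the following holds. For every $L\in[L_0,\infty]$, every scheme, and every solution $\hat Q$ with tolerance $n$,
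\begin{equation}\label{pred}
\hat Q\norm{\G(\theta)-\G(\theta_0)}_\lambda^2\le C\eps_N^2 .
\end{equation}
The constant depends on the scheme only through $A$, and on $\theta_0$ only through a bound on $\norm{\theta_0}_{B^\alpha_{pp}}$. If Condition \ref{con:stab} also holds, then on $\Omega_N$, for all fixed $0\le t<s<b-\delta$ and $j\ge1$,
\begin{equation}\label{rec}
\big(\hat Q\norm{\theta-\theta_0}_{H^t}^j\big)^{1/j}\lesssim\eps_N^{\zeta(1-t/s)} .
\end{equation}
\end{theorem}

By \eqref{bd}, the bound \eqref{pred} also holds in $P^{(N)}_{\theta_0}$-expectation.

\begin{remark}
For $\cQ_E$ and $L=\infty$, the theorem gives the rate of \cite{ZJW} without the logarithmic factor and without the restriction $p\le2$. The bound \eqref{pred} also holds for the variational posterior of any set containing $\cQ_E$, whether or not its members are regular. Indeed, \eqref{split} and Lemma \ref{lem:upper} then give $\cF(\hat Q)\lesssim n$, and Lemma \ref{lem:lower} does not use regularity.
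\end{remark}

\subsection{Results for Gaussian variational sets}
The next theorem shows that Theorem \ref{thm:rate} cannot be deduced from \eqref{ZG}. It also describes what Gaussian variational inference computes on a very fine discretization.

\begin{theorem}\label{thm:gauss}
Assume Condition \ref{con:lip}, and consider either Gaussian scheme.
\begin{enumerate}
\item[(i)] On $\Omega_N$, uniformly in $L_0\le L<\infty$,
\[
\inf_{Q\in\cQ}D(Q\Vert\Pi_L(\cdot|D_N))=c_p\abs{\Lambda_L}+O(n).
\]
\item[(ii)] Fix $N$ and the data. A minimizer $\hat Q_L$ of $\cE$ exists for every $L\le\infty$. Every sequence of minimizers with $L\to\infty$ has a subsequence that converges weakly on $\cR$, and every such limit is a minimizer for $L=\infty$.
\item[(iii)] If $p\ne2$, every minimizer $\hat Q_\infty$ is singular with respect to $\Pi_\infty(\cdot|D_N)$.
\end{enumerate}
\end{theorem}

For $p<2$, no choice of truncation makes \eqref{ZG} sufficient. If $L\ge L_0$, then $\gamma_N^2\gtrsim\abs{\Lambda_L}/N$ exceeds $\eps_N^2$ by a power of $N$. If instead $\abs{\Lambda_L}\lesssim n$, the worst $H^{-\kappa}$ truncation error over a ball of $B^\alpha_{pp}$ is at least of order $2^{J\delta}\eps_N$.

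\subsection{Results for uncertainty quantification}
Write $\II=\G'(\theta_0)$, and fix
\[
a>\max\{r,\ d,\ (2\alpha+2\kappa+d)/4\}.
\]
Let $\mathcal A$ be the set of pairs $(\psi,v)\in\Theta\times\Theta$ with $\norm\psi_{H^a}+\norm v_{H^a}\le1$ that solve the information equation
\begin{equation}\label{info}
\pdt\psi h=\pdt{\II v}{\II h}_\lambda\qquad\text{for all }h\in\Theta\cap H^r .
\end{equation}
For such a pair, $V=\norm{\II v}_\lambda^2$ is the semiparametric information bound for the functional $\pdt\psi\theta$; see \cite[Chapter 3]{Nickl23}. Put $\WW_N(f)=N^{-1/2}\sum_ie_if(X_i)$.

\begin{theorem}\label{thm:bvm}
Assume Conditions \ref{con:lip}--\ref{con:diff}. For each $N$, take any $L\in[L_0,\infty]$, any scheme, and a solution $\hat Q$ with tolerance $o(1)$. Let $\bar\theta=\hat Q\theta$.
\begin{enumerate}
\item[(i)] The variational mean is efficient:
\[
\sup_{(\psi,v)\in\mathcal A}\big|\sqrt N\pdt\psi{\bar\theta-\theta_0}-\WW_N(\II v)\big|=o_P(1).
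\]
\item[(ii)] Fix $(\psi,v)\in\mathcal A$ with $V>0$. Put $\hat z=\pdt\psi{\bar\theta}$ and
\[
\Gamma(z)=2\Big(\inf\{\cE(Q):Q\in\cQ,\ Q\pdt\psi\theta=z\}-\inf_\cQ\cE\Big).
\]
Then, for every $T<\infty$,
\[
\sup_{\abs u\le T}\big|\Gamma(\hat z+u/\sqrt N)-u^2/V\big|=o_P(1).
\]
In particular, $\Gamma(\pdt\psi{\theta_0})$ converges in law to $\chi^2_1$.
\item[(iii)] For the full Gaussian scheme,
\[
\sup_{(\psi,v)\in\mathcal A}\big|N\operatorname{Var}_{\hat Q}\pdt\psi\theta-V\big|=o_P(1).
\]
\end{enumerate}
\end{theorem}

By (ii), $\hat V=1/\Gamma(\hat z+N^{-1/2})$ is consistent for $V$. Hence $\sqrt{N/\hat V}\,(\hat z-\pdt\psi{\theta_0})$ is asymptotically standard normal. One additional constrained optimization therefore gives confidence intervals of efficient length, and \eqref{info} never has to be solved. Since $\hat Q$ is Gaussian in (iii), parts (i) and (iii) together form a Bernstein--von Mises theorem.

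\begin{remark}
Part (iii) uses invariance under some non-diagonal maps. For the mean-field Gaussian scheme, its proof can be run with $v=\psi_k$ and the standardized coordinate $\theta_k$, for a fixed $k$ with $\norm{\II\psi_k}_\lambda>0$. It gives $N\operatorname{Var}_{\hat Q}\theta_k\to\norm{\II\psi_k}_\lambda^{-2}$. By \eqref{info} and the Cauchy--Schwarz inequality, this is at most the information bound for $\theta_k$. Mean-field intervals should therefore be based on (ii).
\end{remark}

\section{Results for three typical inverse problems}\label{sec:appl}

In this section $\mathcal X=\mathcal Z$ and $\lambda$ is uniform. A \emph{link function} is a smooth bijection $\Phi$ from $\R$ onto an interval such that $\Phi(0)=1$, $\Phi'>0$, and all derivatives of positive order are bounded. The level $L\in[L_0,\infty]$ is arbitrary, and so is the scheme unless we specify it.

\subsection{Darcy flow problem}
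Let $g\in C^\infty(\overline{\mathcal X})$ be strictly positive, and let $\Phi$ have range $(K_{\min},\infty)$ with $K_{\min}>0$. For $f_\theta=\Phi(\theta)$, let $\G(\theta)=u$ solve
\[
\nabla\cdot(f_\theta\nabla u)=g\ \text{ in }\mathcal X,\qquad u=0\ \text{ on }\partial\mathcal X .
\]

\begin{theorem}\label{thm:darcy}
Let $\kappa=1$ and $\alpha>\max\{1+2d/p,\ d+d/p,\ 5d/p\}$. On $\Omega_N$, every solution with tolerance $n$ satisfies \eqref{pred}. For every integer $s$ with $2+d/2<s<\alpha-d/p-\delta$ and every $j\ge1$, it also satisfies
\[
\big(\hat Q\norm{f_\theta-f_{\theta_0}}_{L^2}^j\big)^{1/j}\lesssim\eps_N^{(s-1)/(s+1)} .
\]
\end{theorem}

\subsection{Inverse potential problem for a subdiffusion equation}
Let $\mathcal X=(0,1)$ and $\beta\in(0,1)$, and let $\Phi$ have range $(0,M_0)$ with $1<M_0<\infty$. For $q_\theta=\Phi(\theta)$, let $\G(\theta)=u(\cdot,T)$, where
\[
\partial_t^\beta u-\partial_{xx}u+q_\theta u=f,\qquad
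u(0,t)=a_0,\quad u(1,t)=a_1,\quad u(\cdot,0)=u_0 .
\]
Here $\partial_t^\beta$ is the Djrbashian--Caputo derivative. As in \cite[Section 4.2]{ZJW}, we assume that $u_0,f\in B^\alpha_{pp}$, that $u_0,f,a_0,a_1$ are bounded below by a positive constant, and that $T$ is sufficiently large.

\begin{theorem}\label{thm:frac}
Let $\kappa=2$ and $\alpha>2+2/p$. On $\Omega_N$, every solution with tolerance $n$ satisfies \eqref{pred}. For every integer $s$ with $0<s<\alpha-1/p-\delta$ and every $j\ge1$, it also satisfies
\[
\big(\hat Q\norm{q_\theta-q_{\theta_0}}_{L^2}^j\big)^{1/j}\lesssim\eps_N^{s/(s+2)} .
\]
\end{theorem}

For $p\in[1,2]$, the prediction rate $\eps_N$ is minimax optimal in both problems; see \cite[Section 4]{ZJW}.

\subsection{Schr\"odinger equation}
Let $\mathcal X\subset\R^d$ have volume one, and keep the bounded link function of the previous subsection. Given smooth $f\ge0$ and $u_b>0$, let $\G(\theta)=u$ solve
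\[
-\nabla\cdot\nabla u+q_\theta u=f\ \text{ in }\mathcal X,\qquad u=u_b\ \text{ on }\partial\mathcal X .
\]
Write $q_0=q_{\theta_0}$, $u_*=\G(\theta_0)$ and $\cL_q=-\nabla\cdot\nabla+q$. Fix $\nu>\alpha+2$ and a smooth function $\chi\not\equiv0$ supported in $K$. Let $\mathcal N$ be the centered Gaussian law on $H^{-\nu}(\R^d)$ under which the pairing with $\varphi\in H^\nu(\R^d)$ has variance
\[
\norm{\cL_{q_0}(\chi\varphi/u_*)}_{L^2}^2 .
\]
Up to normalization and the cut-off, this is the efficient limit law that Nickl \cite{Nickl20} obtained for a true posterior.

\begin{theorem}\label{thm:schr}
Let $\kappa=2$ and $\alpha\ge5d+4$. Then Conditions \ref{con:lip}--\ref{con:diff} hold. Let $\hat Q$ be a solution with tolerance $o(1)$, and put $\bar q=\hat Qq_\theta$.
\begin{enumerate}
\item[(i)] For every scheme, $\sqrt N\chi(\bar q-q_0)$ converges in law to $\mathcal N$ in $H^{-\nu}(\R^d)$.
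\item[(ii)] For the full Gaussian scheme, the bounded Lipschitz distance between $\mathcal N$ and the law of $\sqrt N\chi(q_\theta-\bar q)$ under $\hat Q$ tends to zero in probability.
\end{enumerate}
\end{theorem}

In case (ii), variational credible intervals for $\int q\chi\varphi$, with $\chi\varphi\not\equiv0$, and credible $H^{-\nu}$-balls for $\chi q$ therefore have asymptotically exact coverage when centered at the variational mean. This includes $L=\infty$ and $p\neq2$, where $\hat Q$ and the true posterior are mutually singular.

\section{Conclusion}\label{sec:concl}

\subsection{Summary of findings}
For Besov priors, the statistical guarantees of variational inference follow from invariance of the variational set. Translations and dilations of the coefficients give the contraction rate, an efficient mean and exact profile intervals. For Gaussian measures, invariance under general affine maps also gives the correct variances. None of this requires the variational posterior to be close to the true posterior in KL divergence.

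\subsection{Limitations and future directions}
1. \emph{Optimization.} The theorems concern approximate global minimizers, at least within one orbit. We do not prove that an algorithm finds them. We also do not prove uniqueness, which is why Theorem \ref{thm:gauss}(ii) is stated along subsequences.

2. \emph{Regularity.} The prior is tuned to $\alpha$, the smoothness thresholds are not optimized, and we do not claim that the reconstruction rates \eqref{rec} are minimax.

3. \emph{Irregular functionals.} Theorem \ref{thm:bvm} needs a regular solution of \eqref{info}. For the Darcy flow problem, the information equation can be unsolvable even for smooth $\psi$ \cite{NP}. Variational uncertainty quantification for such functionals is not treated here.

\section{Proofs of results for inverse problems}\label{sec:proofs}

By Condition \ref{con:lip}, we can fix $\alpha'$ with
\[
\max\{b,\ d,\ (\mu+1)d/p\}<\alpha'<\alpha-d/p .
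\]
Then $p_0:=(\mu+1)d/\alpha'<p$. Define weights and a norm by
\[
w_k=2^{-p(\alpha-\alpha')(\abs k-J)_+},\qquad
\rho(\theta)^p=\frac1n\sum_kw_k\frac{\abs{\theta_k}^p}{\sigma_k^p}.
\]
Since $p(\alpha-\alpha')>d$, we have $\sum_kw_k\lesssim n$. Also,
\begin{equation}\label{rho}
\rho(\theta)^p=\norm{P_J\theta}^p_{B^\alpha_{pp}}+2^{pJ(\alpha-\alpha')}\norm{\theta-P_J\theta}^p_{B^{\alpha'}_{pp}}
\ge\norm\theta_{B^{\alpha'}_{pp}}^p\ge\norm\theta_\cR^p .
\end{equation}

\subsection{A uniform bound for the log-likelihood}
Since $\hat Q$ may be singular with respect to the prior, we need to control $\ell_N$ at every parameter.

\begin{lemma}\label{lem:lik}
There are events $\Omega_N$ with $P^{(N)}_{\theta_0}(\Omega_N^c)\lesssim e^{-n}$ on which, for all $\theta$ with $\rho(\theta)<\infty$,
\[
\Big|\ell_N(\theta)+\frac N2\norm{g_\theta}_\lambda^2\Big|\le\frac N4\norm{g_\theta}_\lambda^2+Cn\big(1+\rho(\theta)^{p_0}\big).
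\]
\end{lemma}

\begin{proof}
Put $S(\theta)=\ell_N(\theta)+\frac N2\norm{g_\theta}_\lambda^2$, so that $S(\theta_0)=0$. The difference $S(\theta)-S(\theta')$ is a centered sum of independent copies of
\[
(g_\theta-g_{\theta'})(X)\big(e-\tfrac12(g_\theta+g_{\theta'})(X)\big).
\]
By \eqref{bd}, for $j\ge2$ the $j$-th absolute moment of this variable is at most
$j!\,C^j\norm{g_\theta-g_{\theta'}}_\lambda^2\norm{g_\theta-g_{\theta'}}_\infty^{j-2}$.
Bernstein's inequality therefore gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{bern}
\abs{S(\theta)-S(\theta')}\lesssim\sqrt{Nx}\,\norm{g_\theta-g_{\theta'}}_\lambda+x\norm{g_\theta-g_{\theta'}}_\infty .
\end{equation}

Let $T_i$ be the nets of Lemma \ref{lem:nets}, and put $M_j=2^{j/p_0}$. Then $M_j^{\mu+1}=2^{j\alpha'/d}$. For all integers $0\le j\le i$, apply \eqref{bern} with $x=C_12^in$ to all pairs of points in $M_jT_i\cup M_jT_{i+1}\cup\{\theta_0\}$. Let $\Omega_N$ be the event that all these inequalities hold. For $C_1$ large, a union bound gives
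\[
P^{(N)}_{\theta_0}(\Omega_N^c)\le\sum_{i\ge0}2(i+1)e^{-2^in}\lesssim e^{-n}.
\]

Given $\theta$, let $j\ge0$ be the least integer with $\rho(\theta)\le M_j$. Then $2^j\le1+2\rho(\theta)^{p_0}$. By Lemma \ref{lem:nets}, \eqref{lip2} and \eqref{lipinf}, there are $\theta^i\in M_jT_i$, for $i\ge j$, such that
\[
\norm{g_\theta-g_{\theta^i}}_\lambda\lesssim\eps_N2^{-(i-j)\alpha'/d},\qquad
\norm{g_\theta-g_{\theta^i}}_\infty\lesssim2^{-(i-j)\alpha'/d}.
\]
In particular, $S(\theta^i)\to S(\theta)$. On $\Omega_N$, since $N\eps_N^2=n$ and $\alpha'>d$,
\[
\sum_{i\ge j}\abs{S(\theta^{i+1})-S(\theta^i)}\lesssim n\sum_{i\ge j}2^i2^{-(i-j)\alpha'/d}\lesssim2^jn .
\]
For the first point of the chain,
\[
\abs{S(\theta^j)}\le C\sqrt{N2^jn}\,\big(\norm{g_\theta}_\lambda+\eps_N\big)+C2^jn
\le\frac N4\norm{g_\theta}_\lambda^2+C'2^jn .
\]
Adding the last two bounds proves the lemma.
\end{proof}

\subsection{Contraction rates for invariant sets}

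\begin{lemma}\label{lem:lower}
Every $Q$ with $\cK(Q)<\infty$ satisfies
\begin{equation}\label{rhoK}
nQ\rho^p\lesssim n+\cK(Q).
\end{equation}
On $\Omega_N$ it also satisfies
\[
\cF(Q)\ge\frac N4Q\norm{g_\theta}_\lambda^2+\frac12\cK(Q)-Cn .
\]
\end{lemma}

\begin{proof}
Let $x_k=Q\abs{\theta_k}^p/\sigma_k^p$, and let $\cK_k\ge0$ be the $k$-th summand in \eqref{KF}. Since $(\tau_k/\sigma_k)^p\le x_k$,
\[
p\cK_k\ge x_k-1-\log x_k\ge x_k/2-1 .
\]
As $w_k\le1$, we get $nQ\rho^p=\sum_kw_kx_k\le2\sum_kw_k+2p\cK(Q)$. This proves \eqref{rhoK}.

On $\Omega_N$, Lemma \ref{lem:lik} gives
\[
\cF(Q)\ge\cK(Q)+\frac N4Q\norm{g_\theta}_\lambda^2-Cn(1+Q\rho^{p_0}).
\]
Since $p_0<p$, for every $c>0$ we have $\rho^{p_0}\le c\rho^p+C_c$. Taking $c$ small and using \eqref{rhoK} completes the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
The orbit of every regular law contains a law $Q^*$ such that $\cK(Q^*)\lesssim n$ and, on $\Omega_N$, $\cF(Q^*)\le Cn$.
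\end{lemma}

\begin{proof}
Let $Z$ be the shape of the given law. Then
\begin{equation}\label{shape}
E\abs{Z_k+x}^p\ge E\abs{Z_k}^p=1\qquad\text{for all }x\in\R ,
\end{equation}
and $EZ_k^2\lesssim1$ by Lemma \ref{lem:mom}. Let $Q^*$ be the law of $(m_k^*+\tau_k^*Z_k)_{k\in\Lambda_L}$, where
\[
m^*=P_{L_0}\theta_0,\qquad
\tau_k^*=\sigma_k\,2^{-(\alpha+\kappa+d/2-d/p)(J-\abs k)_+}.
\]
This law lies in the given orbit, so it is regular.

We first bound $\cK(Q^*)$. Put $y_k=m_k^*/\sigma_k$. Then $\sum_k\abs{y_k}^p\le n\norm{\theta_0}_{B^\alpha_{pp}}^p$. For $\abs k\le J$, the $k$-th summand is at most $C(\abs{y_k}^p+1+J-\abs k)$. These summands add up to $O(n)$, because $\sum_{l\le J}2^{ld}(1+J-l)\lesssim2^{Jd}$. For $\abs k>L_0$ the summands vanish.

The range $J<\abs k\le L_0$ is non-empty only if $p<2$. There we use the inequality $\abs{z+y}^p+\abs{z-y}^p\le2\abs z^p+2\abs y^p$, as in \cite{ADH,ZJW}. Together with \eqref{shape}, it gives
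\[
E\abs{Z_k+y_k}^p-1\le E\abs{Z_k+y_k}^p+E\abs{Z_k-y_k}^p-2\le2\abs{y_k}^p .
\]
Hence $\cK(Q^*)\lesssim n$. By \eqref{rhoK} and Lemma \ref{lem:mom}, every moment of $\rho$ under $Q^*$ is bounded.

Next, the coefficients of $\theta_0$ at level $l$ have $\ell^2$ norm $O(2^{-l(\alpha-\delta)})$. For $\abs k\le J$ we have $2^{-\kappa\abs k}\tau_k^*\simeq N^{-1/2}$. Therefore
\[
Q^*\norm{\theta-\theta_0}_{H^{-\kappa}}^2
\lesssim2^{-2L_0(\alpha+\kappa-\delta)}+\frac{2^{Jd}}N+n^{-2/p}\sum_{l>J}2^{-2l(\alpha+\kappa-d/p)}\lesssim\eps_N^2 .
\]
By \eqref{lip2}, the Cauchy--Schwarz inequality and Lemma \ref{lem:mom},
\[
Q^*\norm{g_\theta}_\lambda^2\lesssim\big(Q^*(1+\rho)^{4\mu}\big)^{1/2}\big(Q^*\norm{\theta-\theta_0}_{H^{-\kappa}}^4\big)^{1/2}\lesssim\eps_N^2 .
\]
Lemma \ref{lem:lik} now gives $-Q^*\ell_N\le Cn$ on $\Omega_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Work on $\Omega_N$, and apply Lemma \ref{lem:upper} to the orbit of $\hat Q$ itself. By invariance, $Q^*\in\cQ$ and $\Delta(Q^*)=\Delta(\hat Q)$. Thus
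\[
\cF(\hat Q)\le\cF(Q^*)+n\le Cn .
\]
Lemma \ref{lem:lower} yields \eqref{pred} and $\hat Q\rho^p\lesssim1$. By Lemma \ref{lem:mom},
\begin{equation}\label{rhomom}
\hat Q\rho^j\lesssim1\qquad\text{for every fixed }j .
\end{equation}

Let $c$ be the constant of Lemma \ref{lem:mom} for the exponent $2$. By Markov's inequality, for a sufficiently large constant $M$ the set
\[
\{\theta:\rho(\theta)\le M,\ \norm{g_\theta}_\lambda\le M\eps_N\}
\]
has $\hat Q$-probability greater than $1-c$. On this set, Condition \ref{con:stab} gives $\norm{\theta-\theta_0}_{L^2}\lesssim\eps_N^\zeta$, and the embedding $\cR\subset H^s$ gives $\norm{\theta-\theta_0}_{H^s}\lesssim1$. By interpolation, $\norm{\theta-\theta_0}_{H^t}\lesssim\eps_N^{\zeta(1-t/s)}$ there. The two assertions of Lemma \ref{lem:mom} now give \eqref{rec}.
\end{proof}

\subsection{The continuum limit of Gaussian variational inference}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
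(i) Apply \eqref{split} first to the posterior itself, using Lemma \ref{lem:lower}. Then apply it to the law given by Lemma \ref{lem:upper} in the orbit of the prior. Together these show that $\abs{\log\int e^{\ell_N}d\Pi_L}\lesssim n$ on $\Omega_N$. Lemma \ref{lem:lower}, and Lemma \ref{lem:upper} for a Gaussian product measure, give $\abs{\inf_\cQ(\cF+\cC)}\lesssim n$. The claim follows from \eqref{split} and \eqref{cp}.

(ii) For fixed data, $\ell_N$ is bounded and continuous on $\cR$. Let $Q^i$ belong to the scheme at level $L_i$, where the $L_i$ are constant or tend to infinity, and suppose that $\sup_i\cE(Q^i)<\infty$. Then $\cK(Q^i)+\cC(Q^i)$ is bounded. The balls of $\rho$ are compact in $\cR$, since $\alpha'>b$. By \eqref{rhoK} the sequence is tight, so a subsequence converges weakly on $\cR$ to a Gaussian law $Q$.

On each fixed finite set $\Lambda_{L'}$, the bound on $\cK+\cC$ keeps the means bounded and the covariances in a compact set of positive definite matrices. These parameters therefore converge, and so does the value of $\cK+\cC$ at the marginal on $\Lambda_{L'}$. This value is non-decreasing in $L'$. It follows that $Q$ belongs to the scheme at the limiting level, and that $\cE(Q)\le\liminf\cE(Q^i)$ along the subsequence. Applied to minimizing sequences, this proves existence.

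Conversely, let $Q$ have finite objective at $L=\infty$. The projection $(P_L)_\#Q$ has no larger value of $\cK+\cC$. Also $Q\ell_N(P_L\theta)\to Q\ell_N(\theta)$ by bounded convergence. Hence $\limsup_L\cE(\hat Q_L)\le\cE(Q)$. Together with the previous paragraph, this proves (ii).

(iii) Since $\cK(\hat Q_\infty)<\infty$, its summands tend to zero. Put $x_k=\hat Q_\infty\abs{\theta_k}^p/\sigma_k^p$ and $y_k=(\tau_k/\sigma_k)^p$. The $k$-th summand, multiplied by $p$, is the sum of the non-negative terms $x_k-y_k$ and $y_k-1-\log y_k$. Thus $\tau_k/\sigma_k\to1$ and $x_k\to1$. For a centered Gaussian variable $Z$, the function $m\mapsto E\abs{Z+m}^p$ is strictly increasing in $\abs m$. Hence $m_k/\sigma_k\to0$.

So the laws of $\theta_k/\sigma_k$ converge to a normal law, which differs from the law of $\xi_k$. Choose a bounded continuous function $F$ whose integrals under these two laws differ. By the strong law of large numbers, the averages of $F(\theta_k/\sigma_k)$ over $\Lambda_{L'}$ have different almost sure limits under $\Pi_\infty$ and under the product of the marginals of $\hat Q_\infty$. Finally, $\hat Q_\infty$ is absolutely continuous with respect to that product, since $\cC(\hat Q_\infty)<\infty$, and the posterior is absolutely continuous with respect to $\Pi_\infty$.
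\end{proof}

The proof of (iii) applies to every member of either Gaussian scheme that has finite objective at $L=\infty$.

\subsection{Efficiency and the Bernstein--von Mises theorem}
Throughout this subsection, $h=\theta-\theta_0$ and $v_N=P_Jv$. Put
\[
U(\theta)=-\ell_N(\theta)+\frac np\norm{P_J\theta}_{B^\alpha_{pp}}^p,\qquad
\Upsilon(\theta)=1+\rho(\theta)+\norm h_{H^r}/\eta_N .
\]
By \eqref{rec} and \eqref{rhomom}, on $\Omega_N$ each moment of $\Upsilon$ is bounded, uniformly over all solutions with tolerance $n$.

\begin{lemma}\label{lem:lan}
There are a constant $C$ and random variables $\omega_N=o_P(1)$ with the following property. For all $v\in\Theta$ with $\norm v_{H^a}\le1$, all $\theta$ with $\rho(\theta)<\infty$, and all $u\in\R$,
\begin{multline*}
\Big|U\Big(\theta+\frac{uv_N}{\sqrt N}\Big)-U(\theta)
-u\big(\sqrt N\pdt{\II h}{\II v}_\lambda-\WW_N(\II v)\big)-\frac{u^2}2\norm{\II v}_\lambda^2\Big|\\
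\le\omega_N\big(\Upsilon(\theta)+\abs u\big)^C .
\end{multline*}
\end{lemma}

\begin{proof}
Let $\mathbb G_N(f)=N^{-1/2}\sum_i(f(X_i)-\lambda f)$. Point evaluations are uniformly bounded in the Hilbert space $(H^r)^*$. Hence $\WW_N$ and $\mathbb G_N$ have bounded second moments in that space, and
\[
B_N:=1+\norm{\WW_N}_{(H^r)^*}+\norm{\mathbb G_N}_{(H^r)^*}=O_P(1).
\]
Let $\theta^u=\theta+uv_N/\sqrt N$, $g=g_{\theta^u}$ and $\dot g=\G'(\theta^u)v_N$. Then
\begin{equation}\label{der}
-\frac d{du}\ell_N(\theta^u)=\sqrt N\pdt g{\dot g}_\lambda+\mathbb G_N(g\dot g)-\WW_N(\dot g).
\end{equation}

Below, $\wp$ denotes a quantity bounded by $C(\Upsilon(\theta)+\abs u)^C$. Since $\eta_N\ge N^{-1/2}$, we have $\norm{\theta^u-\theta_0}_{H^r}\le\wp\eta_N$. Condition \ref{con:diff} and Taylor's formula give
\[
\norm g_{H^r}+\norm{\dot g-\II v_N}_{H^r}\le\wp\eta_N,\qquad
\norm{g-\II h-u\II v_N/\sqrt N}_{H^r}\le\wp\eta_N^2 .
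\]
As $H^r$ is an algebra, \eqref{der} differs from
\[
\sqrt N\pdt{\II h}{\II v_N}_\lambda+u\norm{\II v_N}_\lambda^2-\WW_N(\II v_N)
\]
by at most $\wp\,(\sqrt N\eta_N^2+B_N\eta_N)$.

We next replace $v_N$ by $v$. Differentiating \eqref{lip2} along finite wavelet sums and using density gives $\norm{\II w}_\lambda\lesssim\norm w_{L^2}$ for $w\in\Theta\cap H^r$. Moreover,
\[
\norm{v-v_N}_{L^2}\le2^{-Ja}\lesssim N^{-1/4},\qquad\norm{v-v_N}_{H^r}\le2^{-J(a-r)} .
\]
The replacement therefore costs at most $\wp\,(N^{1/4}\eta_N+B_N2^{-J(a-r)})$.

Finally, the second term of $U(\theta^u)$ is locally Lipschitz in $u$. Its derivative is almost everywhere bounded in absolute value by
\[
nN^{-1/2}\norm{v_N}_{B^\alpha_{pp}}\norm{P_J\theta^u}_{B^\alpha_{pp}}^{p-1}.
\]
Comparing $\ell^p$ and $\ell^2$ norms at each level gives $\norm{v_N}_{B^\alpha_{pp}}\lesssim J2^{J(\alpha+d/2-a)_+}$. Also $nN^{-1/2}\simeq2^{-J(\alpha+\kappa-d/2)}$. The product of these two bounds tends to zero, because $a>d$ and $\alpha>d$. By \eqref{rho}, the derivative is thus $o(1)\wp$.

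Each error is $\wp$ times an $o_P(1)$ factor that does not depend on $\theta$, $u$ or $v$. Integration in $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
We work on $\Omega_N$. All remainders in (i) and (iii) are uniform over $\mathcal A$. Note that $V\lesssim1$, and that $V_N:=\pdt\psi{v_N}=V+o(1)$ by \eqref{info}.

For a solution $Q$ with tolerance $n$, put
\[
\Xi(Q)=\sqrt N\,Q\pdt\psi h-\WW_N(\II v),
\]
and let $Q^t\in\cQ$ be the translate of $Q$ by $tv_N/\sqrt N$. This translation changes neither $\Delta$, nor the scales $\tau_k$, nor the coordinates above level $J$. Hence
\[
\cE(Q^t)-\cE(Q)=Q\big[U(\theta+tv_N/\sqrt N)-U(\theta)\big].
\]
Lemma \ref{lem:lan} and \eqref{info} give
\begin{equation}\label{shift}
\cE(Q^t)-\cE(Q)=t\,\Xi(Q)+t^2V/2+o_P(1),
\end{equation}
uniformly over such $Q$ and over bounded $t$.

(i) For $Q=\hat Q$, the left side of \eqref{shift} is at least $-o(1)$. Taking $t=\pm t_0$ gives
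\[
\abs{\Xi(\hat Q)}\le t_0V/2+o_P(1)/t_0
\]
for every fixed $t_0>0$. Thus $\Xi(\hat Q)=o_P(1)$.

(ii) The translate $\hat Q^t$ with $t=u/V_N$ satisfies the constraint at $z=\hat z+u/\sqrt N$. By \eqref{shift} and (i), $\Gamma(z)\le u^2/V+o_P(1)$.

Since $n\to\infty$, with probability tending to one the constrained infimum may therefore be restricted to solutions $Q$ with tolerance $n$. If such a $Q$ satisfies the constraint, then $\Xi(Q)=u+\Xi(\hat Q)$. Using \eqref{shift} with $t=-u/V$, we obtain
\[
\inf_\cQ\cE\le\cE(Q^t)=\cE(Q)-\frac{u^2}{2V}+o_P(1).
\]
This is the matching lower bound. The last assertion follows on taking $u=\sqrt N(\pdt\psi{\theta_0}-\hat z)$, which converges in law to $N(0,V)$ by (i).

(iii) Let $y\ge0$ be given by $y^2=N\operatorname{Var}_{\hat Q}\pdt{P_J\psi}\theta$. We have
\begin{equation}\label{tail}
\sqrt N\,\norm{\pdt{\psi-P_J\psi}h}_{L^2(\hat Q)}\lesssim\sqrt N\,2^{-Ja}\eta_N\to0 ,
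\end{equation}
so it suffices to prove that $y^2-V_N=o_P(1)$. If $P_J\psi=0$, both terms vanish. Otherwise $y>0$, and
\[
X(\theta)=\sqrt N\pdt{P_J\psi}{\theta-\bar\theta}/y
\]
is standard normal under $\hat Q$.

Consider the affine map $T(\theta)=\theta+tX(\theta)v_N/\sqrt N$. It involves only the coordinates in $\Lambda_J$, and its determinant is $1+tV_N/y$. Suppose that this number is positive. By Lemma \ref{lem:split} and \eqref{cp}, the value of $\cK+\cC$ at a finite marginal equals its divergence from the prior, up to a constant. So for the marginal on any finite $\Lambda_{L'}$ with $J\le L'\le L$, the map $T$ changes this value by
\[
\frac np\hat Q\Big[\norm{P_JT(\theta)}^p_{B^\alpha_{pp}}-\norm{P_J\theta}^p_{B^\alpha_{pp}}\Big]-\log(1+tV_N/y).
\]
This amount does not depend on $L'$. Hence $T_\#\hat Q$ belongs to the full Gaussian scheme, also when $L=\infty$, and
\[
\cE(T_\#\hat Q)-\cE(\hat Q)=\hat Q\big[U(T(\theta))-U(\theta)\big]-\log(1+tV_N/y).
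\]

Apply Lemma \ref{lem:lan} with $u=tX(\theta)$. We have $\hat QX=0$ and $\hat QX^2=1$. By \eqref{tail}, $\hat Q[X\sqrt N\pdt\psi h]=y+o(1)$. Near-minimality of $\hat Q$ thus gives
\begin{equation}\label{vir}
ty+t^2V/2-\log(1+tV_N/y)\ge-o_P(1),
\end{equation}
uniformly over $\abs t\le1$ with $1+tV_N/y>0$.

Fix $c\in(0,1)$. Suppose first that $y\ge c$. In \eqref{vir}, take $t=\pm t_0$ with $t_0$ small, and use $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. This gives
\[
\abs{y-V_N/y}\le C_ct_0+o_P(1)/t_0 .
\]
Since $t_0$ is arbitrary, $y-V_N/y=o_P(1)$ in this case. Hence $y$ is bounded with probability tending to one, and $y^2-V_N=o_P(1)$.

Suppose next that $y<c$. If $V_N>0$, then \eqref{vir} with $t=1$ gives $V_N\le Cy$ with probability tending to one, where $C$ does not depend on $c$. If $V_N\le0$, then $V_N=o(1)$, because $V\ge0$. In both cases $\abs{y^2-V_N}\le Cc+o(1)$. As $c$ is arbitrary, (iii) follows.
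\end{proof}

\subsection{The Darcy flow and subdiffusion problems}
In all the examples, $\Phi$ is globally Lipschitz and $\Phi^{-1}$ is locally Lipschitz. Since $\cR\subset L^\infty$, a stability estimate for $\Phi(\theta)$ implies Condition \ref{con:stab}. In the other direction, \eqref{rec} with $t=0$ transfers from $\theta$ to $\Phi(\theta)$.

\begin{proof}[Proof of Theorem \ref{thm:darcy}]
Take $b<\alpha-d/p$ so close to $\alpha-d/p$ that $\cR\subset C^1$ and, for the second assertion, $\cR\subset H^s$. We use two estimates from \cite[Lemmas B.3 and B.4]{ZJM}, which are also recorded in \cite[Section 6.4]{ZJW}. The first is
\[
\norm{\G(\theta)-\G(\theta')}_{L^2}\lesssim\big(1+\norm\theta_{C^1}\vee\norm{\theta'}_{C^1}\big)^3\norm{\theta-\theta'}_{(H^1)^*}.
\]
The second, valid on bounded subsets of $\Theta\cap H^s$, is
\[
\norm{f_\theta-f_{\theta_0}}_{L^2}\lesssim\norm{\G(\theta)-\G(\theta_0)}_{L^2}^{(s-1)/(s+1)}.
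\]
They give \eqref{lip2} with $\mu=3$, and Condition \ref{con:stab}.

Fix $j>d\vee2$. Suppose that $f\ge K_{\min}$, that $\nabla\cdot(f\nabla w)=\nabla\cdot F+g_1$, and that $w$ vanishes on $\partial\mathcal X$. Then $\norm w_\infty\lesssim\norm F_{L^j}+\norm{g_1}_\infty$, with a constant that depends on $f$ only through $K_{\min}$ \cite[Theorem 8.16]{GT}. This proves \eqref{bd}.

The Laplacian of $u=\G(\theta)$ equals $(g-\nabla f_\theta\cdot\nabla u)/f_\theta$. Interpolation and the $W^{2,j}$ estimate for the Dirichlet Laplacian give
\[
\norm{\nabla u}_{L^j}^2\lesssim\norm u_{L^j}\norm u_{W^{2,j}}\lesssim1+\norm\theta_{C^1}\norm{\nabla u}_{L^j}.
\]
Hence $\norm{\nabla u}_{L^j}\lesssim1+\norm\theta_{C^1}$. The difference $w=\G(\theta')-\G(\theta)$ solves $\nabla\cdot(f_{\theta'}\nabla w)=\nabla\cdot((f_\theta-f_{\theta'})\nabla u)$, so \eqref{lipinf} follows. Theorem \ref{thm:rate} now applies.
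\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frac}]
Take $b<\alpha-1/p$ with $\cR\subset C^2\cap H^s$. By \cite[Lemmas B.7 and B.9]{ZJM} and \cite[Lemma 29]{NvdGW}, as used in \cite[Section 6.5]{ZJW}, we have for $\norm\theta_\cR,\norm{\theta'}_\cR\le M$ and $M\ge1$
\begin{align*}
\norm{\G(\theta)-\G(\theta')}_{L^2}&\lesssim M^2\norm{\theta-\theta'}_{(H^2)^*},\\
\norm{q_\theta-q_{\theta_0}}_{L^2}&\le C_M\norm{\G(\theta)-\G(\theta_0)}_{L^2}^{s/(s+2)} .
\end{align*}
The comparison principle for the subdiffusion equation \cite{LY}, with the stationary supersolution $C+\norm f_\infty x(1-x)/2$, bounds the solution $u_\theta$ uniformly in $\theta$, $x$ and $t$. This gives \eqref{bd}.

The difference $u_\theta-u_{\theta'}$ solves the equation with potential $q_\theta$, source $(q_{\theta'}-q_\theta)u_{\theta'}$, and zero initial and boundary data. Comparison with $\pm C\norm{\theta-\theta'}_\infty x(1-x)$ gives \eqref{lipinf}. Since $\mu=2$ and $\alpha>2+2/p\ge4/p$, Theorem \ref{thm:rate} applies.
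\end{proof}

\subsection{The Schr\"odinger equation}

\begin{proof}[Proof of Theorem \ref{thm:schr}]
Put
\[
r=d/2+1,\qquad s=\alpha-3d/2-1,\qquad a=\alpha-d/2-2 .
\]
Choose $b$ with $\max\{2+d/p,\ s+\delta\}<b<\alpha-d/p$. The assumption $\alpha\ge5d+4$ makes this possible, and it also gives $r<s$ and $a>\max\{r,d,(2\alpha+4+d)/4\}$. Below, $\cL_q^{-1}$ is the inverse with zero boundary values.

\emph{Condition \ref{con:lip}.} The maximum principle gives \eqref{bd} and $\min u_*>0$. We have the identity
\begin{equation}\label{res}
\cL_{q_\theta}\big(\G(\theta)-\G(\theta')\big)=-(q_\theta-q_{\theta'})\G(\theta'),
\end{equation}
and another use of the maximum principle gives \eqref{lipinf}.

Since $0<q_\theta<M_0$, the operators $\cL_{q_\theta}^{-1}:L^2\to H^2$ are uniformly bounded. The functions $\G(\theta')$ are uniformly bounded in $W^{2,j}$ for each finite $j$, so they are uniformly bounded multipliers of $H^2$. Write $q_\theta-q_{\theta'}=(\theta-\theta')F$, where $F=\int_0^1\Phi'(\theta'+t(\theta-\theta'))\,dt$. Then $\norm F_{C^2}\lesssim M^2$. For $\varphi\in L^2$,
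\[
\abs{\pdt{\G(\theta)-\G(\theta')}\varphi}
=\abs{\pdt{\theta-\theta'}{F\,\G(\theta')\,\cL_{q_\theta}^{-1}\varphi}}
\lesssim M^2\norm{\theta-\theta'}_{H^{-2}}\norm\varphi_{L^2}.
\]
This is \eqref{lip2} with $\mu=2$. The lower bound on $\alpha$ holds as well.

\emph{Conditions \ref{con:stab} and \ref{con:diff}.} Let $t>d/2$, $q\ge0$ and $w=\cL_q^{-1}\varphi$. Elliptic regularity gives
\[
\norm w_{H^{t+2}}\lesssim\norm\varphi_{H^t}+\norm q_{H^t}\norm w_{H^t}.
\]
Interpolating with $\norm w_{L^2}\lesssim\norm\varphi_{L^2}$ shows that the norm of $\cL_q^{-1}:H^t\to H^{t+2}$ is bounded by a polynomial in $\norm q_{H^t}$.

Taking $t=s$, we see that $\G$ maps bounded subsets of $\cR$ to bounded subsets of $H^{s+2}$. On such sets, \eqref{res} with $\theta'=\theta_0$ and interpolation give
\[
\norm{q_\theta-q_0}_{L^2}\lesssim\norm{g_\theta}_{H^2}\lesssim\norm{g_\theta}_{L^2}^{s/(s+2)}.
\]
So Condition \ref{con:stab} holds with $\zeta=s/(s+2)$.

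The map $\theta\mapsto\Phi(\theta)$ is smooth on the algebra $H^r$, and its derivatives grow polynomially. Hence $\G$ is smooth from $\Theta\cap H^r$ to $H^r$. With $\G$, $\G'$, $\Phi'$ and $\Phi''$ evaluated at $\theta$,
\begin{align*}
\G'h&=-\cL_{q_\theta}^{-1}(\Phi'h\,\G),\\
\G''[h,h']&=-\cL_{q_\theta}^{-1}\big(\Phi''hh'\,\G+\Phi'h\,\G'h'+\Phi'h'\,\G'h\big).
\end{align*}
The bound above with $t=r$ shows that these derivatives grow polynomially. Finally,
\[
\zeta\Big(1-\frac rs\Big)=\frac{\alpha-2d-2}{\alpha-3d/2+1}\ge\frac{10}{17},\qquad
\frac{\alpha+2}{2\alpha+4+d}\ge\frac5{11}.
\]
The product of these lower bounds exceeds $1/4$, so $\eta_N=o(N^{-1/4})$.

\emph{The information equation.} For $\varphi\in H^\nu(\R^d)$, define
\[
\psi_\varphi=\Phi'(\theta_0)\chi\varphi,\qquad
v_\varphi=\frac{\cL_{q_0}^2(\chi\varphi/u_*)}{\Phi'(\theta_0)u_*}.
\]
Both functions are supported in $K$. We have $\II v_\varphi=-\cL_{q_0}(\chi\varphi/u_*)$, and integration by parts gives \eqref{info}. Since $\theta_0\in H^{\alpha-d/2}=H^{a+2}$ and $u_*\in H^{a+4}$,
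\[
\norm{\psi_\varphi}_{H^a}+\norm{v_\varphi}_{H^a}\lesssim\norm{\chi\varphi}_{H^{a+4}} .
\]
Let $(\varphi_j)$ be an orthonormal basis of $H^\nu(\R^d)$, and put $\gamma_j=\norm{\chi\varphi_j}_{H^{a+4}}$. As $\nu>a+4+d/2$, multiplication by $\chi$ is a Hilbert--Schmidt operator from $H^\nu$ to $H^{a+4}$. Thus $\sum_j\gamma_j^2<\infty$. In particular, $\mathcal N$ is well defined.

\emph{The limit laws.} We have $\norm{q_\theta-q_0-\Phi'(\theta_0)h}_{L^2}\lesssim\norm h_{H^r}^2$. On $\Omega_N$, the $\hat Q$-mean of the right side is $o(N^{-1/2})$. In both assertions we may therefore replace $q_\theta-q_0$ by $\Phi'(\theta_0)h$.

By Theorem \ref{thm:bvm}(i) and homogeneity, uniformly in $j$,
\[
\pdt{\sqrt N\chi\Phi'(\theta_0)(\bar\theta-\theta_0)}{\varphi_j}=\WW_N(\II v_{\varphi_j})+o_P(1)\gamma_j .
\]
The remainder is $o_P(1)$ in $H^{-\nu}$. The main term is a normalized sum of independent, identically distributed, centered and square integrable elements of $H^{-\nu}$, whose covariance is that of $\mathcal N$. The central limit theorem in Hilbert space gives (i).

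For (ii), $\sqrt N\chi\Phi'(\theta_0)(\theta-\bar\theta)$ is centered Gaussian under $\hat Q$. Consider the covariance matrix of its pairings with the $\varphi_j$. By Theorem \ref{thm:bvm}(iii) and polarization, each entry converges in probability to the corresponding entry for $\mathcal N$. With probability tending to one, the $j$-th diagonal entry is at most $C\gamma_j^2$ for all $j$. So the finite-dimensional projections converge, and the remaining coordinates have uniformly small second moment. This proves (ii).
\end{proof}

\section{Proofs of properties of regular measures and Besov balls}\label{sec:aux}

\subsection{Shapes and moments}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let $L<\infty$. Write $\mathrm h$ for differential entropy, with $\mathrm h=-\infty$ for a law without a density. It cannot equal $+\infty$ here, since the $p$-th moments are finite. With $C_p=\int e^{-\abs x^p/p}dx$,
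\begin{align*}
D(Q\Vert\Pi_L)&=-\mathrm h(Q)+\sum_k\Big(\frac{Q\abs{\theta_k}^p}{p\sigma_k^p}+\log(C_p\sigma_k)\Big),\\
\Delta_{\rm KL}(Q)&=-\mathrm h(Q)+\sum_k\Big(\log\tau_k+\frac1p+\log C_p\Big).
\end{align*}
The difference is $\cK(Q)$. The second expression does not depend on the choice of the $m_k$, and it is unchanged by diagonal maps. For $L=\infty$, all three quantities are increasing limits of their values at finite marginals. Formula \eqref{split} follows from the definition of the posterior, since $\ell_N$ is bounded for fixed data.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $Q$ be regular, $m\ge1$, $\omega_k\ge0$ and $x_k\in\R$. Put
\[
F(\theta)=\Big(\sum_{k\in\Lambda_\infty}\omega_k\abs{\theta_k-x_k}^m\Big)^{1/m},
\]
where $\theta_k=0$ for $k\notin\Lambda_L$. Then
\[
\norm F_{L^j(Q)}\le(1+2Aj)\norm F_{L^m(Q)}\qquad\text{for all }j\ge m .
\]
Moreover, let $c=\frac14(1+4Am)^{-2m}$. If $y\ge0$ and $Q(F>y)<c$, then $QF^m\le2y^m$.
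\end{lemma}

\begin{proof}
For $X_k=\theta_k-x_k$, regularity gives
\[
\norm{X_k}_{L^j}\le\abs{QX_k}+Aj\norm{X_k-QX_k}_{L^1}\le(1+2Aj)\norm{X_k}_{L^1}.
\]
This also holds when $X_k$ is constant. By Minkowski's inequality in $L^{j/m}$,
\[
\norm F_{L^j}^m\le\sum_k\omega_k\norm{X_k}_{L^j}^m\le(1+2Aj)^mQF^m .
\]
For the second assertion, monotone convergence allows us to assume that the sum defining $F$ is finite. The Paley--Zygmund inequality and the case $j=2m$ give $Q(F^m\ge\frac12QF^m)\ge c$. If $Q(F>y)<c$, this event meets $\{F\le y\}$, and the claim follows.
\end{proof}

\subsection{Covering of Besov balls}

\begin{lemma}\label{lem:nets}
Let $B=\{\theta:\rho(\theta)\le1\}$. For every integer $i\ge0$ there is a set $T_i\subset B$ with $\log\abs{T_i}\lesssim2^in$ such that each $\theta\in B$ has a point $\theta'\in T_i$ with
\[
\norm{\theta-\theta'}_{H^{-\kappa}}\lesssim\eps_N2^{-i\alpha'/d},\qquad
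\norm{\theta-\theta'}_\infty\lesssim2^{-i\alpha'/d}.
\]
\end{lemma}

\begin{proof}
Let $t>d/p$. By \cite[Section 3.3.3]{ET}, the unit ball of $\Theta\cap B^t_{pp}$ can be partitioned into at most $2^j$ sets of $H^{-\kappa}$-diameter $O(j^{-(t+\kappa)/d})$. It can also be partitioned into at most $2^j$ sets of $L^\infty$-diameter $O(j^{-t/d})$.

Take $j=\lceil2^in\rceil$. Apply the first statement to $P_J\theta$ with $t=\alpha$, and to $\theta-P_J\theta$ with $t=\alpha'$. By \eqref{rho}, the resulting cells of $B$ have $H^{-\kappa}$-diameter at most a constant times
\[
(2^in)^{-(\alpha+\kappa)/d}+2^{-J(\alpha-\alpha')}(2^in)^{-(\alpha'+\kappa)/d}\lesssim\eps_N2^{-i\alpha'/d}.
\]
Apply the second statement to $\theta$ with $t=\alpha'$. The common refinement of these partitions has at most $2^{3j}$ non-empty cells. Let $T_i$ contain one point from each of them.
\end{proof}

\begin{thebibliography}{99}

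\bibitem{ADH} S. Agapiou, M. Dashti and T. Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. \emph{Bernoulli} 27, 2021.

\bibitem{AW} S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30, 2024.

\bibitem{AR} P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48, 2020.

\bibitem{Borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.

\bibitem{Burt} D. R. Burt, S. W. Ober, A. Garriga-Alonso and M. van der Wilk. Understanding variational inference in function-space. arXiv preprint, 2020.

\bibitem{CR} I. Castillo and J. Rousseau. A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2015.

\bibitem{ET} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

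\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{GN} E. Gin\'e and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

\bibitem{GS} M. Giordano and B. Szab\'o. On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

\bibitem{GBJ} R. Giordano, T. Broderick and M. I. Jordan. Covariances, robustness, and variational Bayes. \emph{J. Mach. Learn. Res.} 19, 2018.

\bibitem{GIB} R. Giordano, M. Ingram and T. Broderick. Black box variational inference with a deterministic objective: faster, more accurate, and even more black box. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{HMG} J. Hron, A. Matthews and Z. Ghahramani. Variational Bayesian dropout: pitfalls and fixes. \emph{ICML}, 2018.

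\bibitem{KR} A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.} 52, 2024.

\bibitem{ADVI} A. Kucukelbir, D. Tran, R. Ranganath, A. Gelman and D. M. Blei. Automatic differentiation variational inference. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{LSS} M. Lassas, E. Saksman and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. \emph{Inverse Probl. Imaging} 3, 2009.

\bibitem{LY} Y. Luchko and M. Yamamoto. On the maximum principle for a time-fractional diffusion equation. \emph{Fract. Calc. Appl. Anal.} 20, 2017.

\bibitem{MS} C. C. Margossian and L. K. Saul. Variational inference in location-scale families: exact recovery of the mean and correlation matrix. \emph{AISTATS}, 2025.

\bibitem{MPW} D. Marks, D. Paccagnan and M. van der Wilk. Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.

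\bibitem{MNP} F. Monard, R. Nickl and G. P. Paternain. Statistical guarantees for Bayesian uncertainty quantification in nonlinear inverse problems with Gaussian process priors. \emph{Ann. Statist.} 49, 2021.

\bibitem{MvdV} S. A. Murphy and A. W. van der Vaart. On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 2000.

\bibitem{Nickl20} R. Nickl. Bernstein--von Mises theorems for statistical inverse problems I: Schr\"odinger equation. \emph{J. Eur. Math. Soc.} 22, 2020.

\bibitem{Nickl23} R. Nickl. \emph{Bayesian Non-linear Statistical Inverse Problems}. EMS Press, 2023.

\bibitem{NP} R. Nickl and G. P. Paternain. On some information-theoretic aspects of non-linear statistical inverse problems. \emph{Proceedings of the ICM 2022}.

\bibitem{NvdGW} R. Nickl, S. van de Geer and S. Wang. Convergence rates for penalized least squares estimators in PDE constrained regression problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.

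\bibitem{PSSW} F. J. Pinski, G. Simpson, A. M. Stuart and H. Weber. Kullback--Leibler approximation for probability measures on infinite dimensional spaces. \emph{SIAM J. Math. Anal.} 47, 2015.

\bibitem{RS} T. Randrianarisoa and B. Szab\'o. Variational Gaussian processes for linear inverse problems. \emph{NeurIPS}, 2023.

\bibitem{Rosa} P. Rosa. Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{WB} Y. Wang and D. M. Blei. Frequentist consistency of variational Bayes. \emph{J. Amer. Statist. Assoc.} 114, 2019.

\bibitem{YPB} Y. Yang, D. Pati and A. Bhattacharya. $\alpha$-variational inference with statistical guarantees. \emph{Ann. Statist.} 48, 2020.

\bibitem{ZG} F. Zhang and C. Gao. Convergence rates of variational posterior distributions. \emph{Ann. Statist.} 48, 2020.

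\bibitem{ZJM} S. Zu, J. Jia and D. Meng. Consistency of variational inference for nonlinear inverse problems of partial differential equations. arXiv:2409.18415, with supplementary material.

\bibitem{ZJW} S. Zu, J. Jia and Z. Wang. Consistency of variational inference for Besov priors in non-linear inverse problems. arXiv preprint, August 2025.

\end{thebibliography}

\end{document}
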